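\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hx}{\widehat{x}}

\title{An Elementary PTAS for $\ell_p$-Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff proved that, for $0<p<2$, entrywise $\ell_p$-rank-$k$ approximation of a matrix with polynomially bounded integer entries has a $(1+\eps)$-approximation algorithm running in time $n^{\poly(k/\eps)}$. We give a short, self-contained proof. Its only tools are a scalar inequality, Cramer's rule, and the standard bound on a maximum of sums with random signs. It needs no $p$-stable variables, subspace embeddings or Lewis weights, and no division of the columns into good and bad ones. The algorithm is deterministic, and a single argument covers every fixed $p\in(0,\infty)$. A small change also recovers their PTAS for $p=0$ over finite fields.
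\end{abstract}

\section{Introduction}

In low rank approximation we are given an $n\times d$ matrix $A$ and look for an $n\times k$ matrix $U$ and a $k\times d$ matrix $V$ whose product is close to $A$. Here closeness is measured by $\|A-UV\|_p^p=\sum_{i,j}|A_{i,j}-(UV)_{i,j}|^p$. The singular value decomposition solves the case $p=2$, while the case $p=1$ is NP-hard even for $k=1$ \cite{GV18}.

{\it The range $0<p<2$.} After the approximation algorithms of \cite{SWZ17,CGKLPW17}, Ban et al.\ \cite{BBBKLW19} found a polynomial time approximation scheme (PTAS) for constant $k$. They guess a $p$-stable sketch of an optimal left factor and estimate the cost of each column by a median. Their analysis proves a subspace embedding for quantiles, and then treats the columns on which the sketch fails in two further cases. The range $p<1$ needs a second sketch. The faster bicriteria algorithm of Mahankali and Woodruff \cite{MW21} builds on the same median estimator.

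{\it The range $p>2$.} Stable variables do not exist here, and \cite{BBBKLW19} gives a factor of $3+\eps$. Anderson, Bakshi and Hopkins \cite{ABH26} recently obtained a PTAS for even integers $p$ by rounding a convex hierarchy.

This leads to the question: \emph{Is there one elementary argument that gives a PTAS for every $p$?}

\subsection{Our Results}

Throughout, $p$ is fixed, and the constants in $O(\cdot)$ and $\poly(\cdot)$ may depend on it.

\begin{definition}[Entrywise $\ell_p$-Rank-$k$ Approximation]
The input is an integer $k\ge1$ and a matrix $A\in\mathbb{Z}^{n\times d}$, with $n\ge d$ and all $|A_{i,j}|\le M=\poly(n)$. Let $\opt$ be the minimum of $\|A-B\|_p^p$ over real matrices $B$ of rank at most $k$. An $\alpha$-approximation algorithm returns $U\in\R^{n\times k}$ and $V\in\R^{k\times d}$ with $\|A-UV\|_p^p\le\alpha\cdot\opt$.
\end{definition}

\begin{thm}[PTAS for $0<p<\infty$]\label{thm:main}
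Fix $p\in(0,\infty)$. For every $\eps\in(0,1)$, Entrywise $\ell_p$-Rank-$k$ Approximation has a deterministic $(1+\eps)$-approximation algorithm with running time $n^{\poly(k/\eps)}$.
\end{thm}

The case $0<p<2$ gives the main theorem of Ban et al.\ \cite[Theorem 1]{BBBKLW19}. Like them, we count unit cost operations. We need $p$-th powers only up to relative error $\Theta(\eps)$, so for rational $p$ the bound also holds for bit operations.

The same method gives Theorem 3 of \cite{BBBKLW19}. There $A$, $U$ and $V$ have entries in $\F_q$, and the cost $\|A-UV\|_0$ is the number of non-zero entries of $A-UV$.

\begin{thm}[$\F_q$ PTAS for $p=0$]\label{thm:field}
Fix a prime power $q$. For every $\eps\in(0,1)$, Entrywise $\ell_0$-Rank-$k$ Approximation over $\F_q$ has a deterministic $(1+\eps)$-approximation algorithm with running time $n\cdot d^{\poly(k/\eps)}$.
\end{thm}

We do not treat their generalized binary problem or their hardness results.

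\subsubsection*{Related Work}

The outline of our algorithm is known. Guessing a sketch of the optimal factor is due to Razenshteyn, Song and Woodruff \cite{RSW16}. Guessing a few weighted rows of a rounded optimal factor was used for constant factor approximations in \cite{SWZ17} and \cite[Section 3.4]{BBBKLW19}. Our contribution is a short proof that a few rows suffice for a factor of $1+\eps$ (Theorem~\ref{thm:sampling}).

The closest result is the coreset theorem of Woodruff and Yasuda \cite{WY24} for multiple $\ell_p$ regression with $p\ge1$. In that range it gives a stronger guarantee than Theorem~\ref{thm:sampling} with fewer rows, and combining it with the outline above would also yield a PTAS. Its proof samples by Lewis weights and residual norms, extends the active regression bounds of \cite{MMWY22} to many scales, and handles the bad columns with a subspace embedding. We keep the sampling by residual norms and a form of the truncation in \cite{MMWY22}, and avoid the rest.

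Our other ingredients also have precedents. Chierichetti et al.\ \cite{CGKLPW17} obtained a factor $k+1$ in the $\ell_p$ norm by rescaling according to the residuals and choosing $k$ vectors of maximum volume. Our anchor rows are chosen in the same way. Comparing a sample with an independent copy is the symmetrization of Vapnik and Chervonenkis \cite{VC71}, and the form of Lemma~\ref{lem:column} resembles Zhang's bound for ridge regression \cite{Zha03}.

\subsection{Our Techniques}

Fix a good solution $(U^*,V^*)$ of cost $C$. We can afford to guess $\poly(k/\eps)$ rows of $U^*$, and we would like to fit each column of $V$ on those rows alone. The obstacle is that a sample whose size is independent of $d$ will misrepresent some columns, and on those the fit can be arbitrarily bad.

We remove this obstacle by adding $k$ fixed rows to the sample. First rescale the rows so that the cost becomes an average of row costs, each at most $2C$. Then choose $k$ rescaled rows of $U^*$ of maximum volume, the \emph{anchors}, and add each of them to the sampled objective with weight $\lambda\approx\eps/(2k)$. This has two effects.
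\begin{enumerate}
\item It adds at most $\eps C$ to the objective at $V^*$, because no rescaled row is expensive.
\item For \emph{every} sample, it confines the fitted column to a box. Indeed, the objective bounds the error on the anchors, and every other row is a combination of the anchors with coefficients in $[-1,1]$.
\end{enumerate}
We cut the box into $(2k/\eps)^{O(k)}$ cells and apply symmetrization. This bounds the \emph{expected} cost of one fitted column, with no failure event. Linearity of expectation then takes care of all $d$ columns.

\paragraph{Paper Outline:} Section~\ref{sec:prelim} proves three standard facts. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, and Section~\ref{sec:field} proves Theorem~\ref{thm:field}.

\section{Preliminaries}\label{sec:prelim}

The rows and columns of a matrix $A$ are denoted $A_{i,:}$ and $A_{:,j}$, and $[n]=\{1,\dots,n\}$. Fix $\eps\in(0,1)$ and put $K=(1+2p/\eps)^p$.

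\begin{lem}\label{lem:scalar}
For all $a,b\in\R$ we have $|a|^p\le(1+\eps)|b|^p+K|a-b|^p$.
\end{lem}
\begin{proof}
If $|a-b|\le\frac{\eps}{2p}|b|$, then $|a|^p\le e^{\eps/2}|b|^p\le(1+\eps)|b|^p$. Otherwise $|a|\le(1+2p/\eps)|a-b|$.
\end{proof}

The next fact is the classical maximum volume argument.

\begin{lem}\label{lem:volume}
Let $z_1,\dots,z_n$ be real vectors spanning a space of dimension at most $k\le n$. There is a set $I$ of $k$ indices such that every $z_i$ is a linear combination of $(z_l)_{l\in I}$ with coefficients in $[-1,1]$.
\end{lem}
\begin{proof}
Identify the span with $\R^r$ and choose $r$ of the vectors whose determinant is largest in absolute value. By Cramer's rule, each coefficient of $z_i$ in this basis is another such determinant divided by the chosen one. If $r<k$, add arbitrary indices with coefficient zero.
\end{proof}

The last fact is known as the finite class lemma \cite{Mas00}.

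\begin{lem}\label{lem:signs}
Let $\Xi\subseteq[-H,H]^m$ have between $1$ and $L$ elements, and let $\sigma\in\{\pm1\}^m$ be uniformly random. Then $\E\max_{\xi\in\Xi}\frac1m\langle\sigma,\xi\rangle\le H\sqrt{2\ln(L)/m}$.
\end{lem}
\begin{proof}
For $\gamma>0$, Jensen's inequality and $\cosh y\le e^{y^2/2}$ give
\[
\exp\Big(\gamma\,\E\max_{\xi}\langle\sigma,\xi\rangle\Big)\le\sum_{\xi}\E\, e^{\gamma\langle\sigma,\xi\rangle}\le L\,e^{\gamma^2mH^2/2}.
\]
Take logarithms, divide by $\gamma m$, and take the infimum over $\gamma$.
\end{proof}

\section{\texorpdfstring{$\ell_p$}{lp}-Approximation Algorithm}\label{sec:alg}

We state a sampling theorem in Subsection~\ref{sub:setup}, derive Theorem~\ref{thm:main} from it in Subsection~\ref{sub:ptas}, and prove it in Subsection~\ref{sub:proof}.

\subsection{A Sampling Theorem}\label{sub:setup}

\begin{thm}\label{thm:sampling}
There is an integer $s=\poly(k/\eps)$, given in \eqref{eq:params}, with the following property. Let $n\ge k$, $A\in\R^{n\times d}$ and $U^*\in\R^{n\times k}$. Let $V^*\in\R^{k\times d}$ have its columns in a finite set $X\subset\R^k$, and suppose that $C=\|A-U^*V^*\|_p^p>0$. Then there are integers $w_1,\dots,w_n\in[n+1]$ and indices $i_1,\dots,i_s\in[n]$, not necessarily distinct, such that the estimated costs
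\[
E_j(x)=\sum_{t=1}^s\frac{|U^*_{i_t,:}\,x-A_{i_t,j}|^p}{w_{i_t}}\qquad(j\in[d])
\]
satisfy the following. If $V$ has its columns in $X$ and $E_j(V_{:,j})\le(1+\eps)E_j(V^*_{:,j})$ for all $j$, then
\[
\|A-U^*V\|_p^p\le(1+11\eps)\,C.
\]
\end{thm}

\subsection{The PTAS}\label{sub:ptas}

We first move the problem to a grid. As in \cite{CW09,SWZ17,BBBKLW19}, this is possible because integrality keeps a non-zero optimum away from zero. Put $N_0=2(nM)^{k+2}(Kn^2/\eps)^{1/p}$ and take any integer $N\in[N_0,2N_0]$. Let $G$ be the set of integer multiples of $N^{-3}$ in $[-N,N]$, so that $|G|=(nM/\eps)^{O(k)}$.

\begin{lem}\label{lem:grid}
If $A$ has rank greater than $k$, then there are $U^*\in G^{n\times k}$ and $V^*\in G^{k\times d}$ with $\|A-U^*V^*\|_p^p\le(1+2\eps)\opt$.
\end{lem}
\begin{proof}
Let $B$ be an optimal matrix and put $\tau=\opt^{1/p}$. Every entry of $A-B$ is at most $\tau$ in absolute value. Comparing with the zero matrix gives $\tau\le n^{2/p}M$, so the entries of $B$ lie in $[-N,N]$.

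Take a non-singular $(k+1)\times(k+1)$ submatrix $A'$ of $A$. Since $|\det A'|\ge1$, the entries of its inverse are at most $k!M^k$ in absolute value. The corresponding submatrix $B'$ of $B$ has a null vector $y$ with $\|y\|_\infty=1$. From $y=(A')^{-1}(A'-B')y$ we get $1\le(k+1)^2k!M^k\tau\le N\tau$. Hence $\opt\ge N^{-p}$.

Lemma~\ref{lem:volume}, applied to the rows of $B$, gives $B=UV$, where $U$ has entries in $[-1,1]$ and $V$ consists of $k$ rows of $B$. Round all entries to the nearest point of $G$ to obtain $U^*$ and $V^*$. Each entry of the product moves by at most $2k/N^2$. By Lemma~\ref{lem:scalar} and the choice of $N$,
\[
\|A-U^*V^*\|_p^p\le(1+\eps)\opt+Kn^2(2k/N^2)^p\le(1+\eps)\opt+\eps N^{-p}\le(1+2\eps)\opt.\qedhere
\]
\end{proof}

\begin{algorithm}[H]
\caption{PTAS for Entrywise $\ell_p$-Rank-$k$ Approximation}\label{alg:ptas}
\textbf{Input:} $A$, $k$ and $\eps$. \qquad \textbf{Output:} $U\in\R^{n\times k}$ and $V\in\R^{k\times d}$.
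\begin{enumerate}
\item \textbf{If} $\operatorname{rank}(A)\le k$, factor $A$ exactly by Gaussian elimination and \textbf{return} the factors.
\item \textbf{For} every list of $s$ triples $(i_t,\omega_t,u_t)\in[n]\times[n+1]\times G^{1\times k}$:
\begin{enumerate}
\item for each $j\in[d]$, let $V_{:,j}$ minimize $\sum_{t=1}^s|u_tx-A_{i_t,j}|^p/\omega_t$ over $x\in G^k$;
\item for each $i\in[n]$, let $U_{i,:}$ minimize $\|A_{i,:}-uV\|_p^p$ over $u\in G^{1\times k}$.
\end{enumerate}
\item \textbf{Return} the pair $(U,V)$ of least cost among those found.
\end{enumerate}
\end{algorithm}

All minimizations are by exhaustive search. Each objective is a sum of non-negative terms, which we evaluate up to relative error $\eps/3$. Thus each minimum is found up to a factor $1+\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\operatorname{rank}(A)>k$. Take $U^*,V^*$ from Lemma~\ref{lem:grid} and apply Theorem~\ref{thm:sampling} with $X=G^k$. One of the lists in Step 2 is $(i_t,w_{i_t},U^*_{i_t,:})_{t\le s}$. For this list, Step 2(a) finds $V$ with $\|A-U^*V\|_p^p\le(1+11\eps)(1+2\eps)\opt$. The rows of $U^*$ are candidates in Step 2(b), so Steps 2(b) and 3 each lose at most a further factor $1+\eps$. The output therefore costs at most $e^{15\eps}\opt$. Running the algorithm with $\eps/30$ in place of $\eps$ gives the factor $1+\eps$.

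There are $(n(n+1)|G|^k)^s$ lists, and each takes time $|G|^k\poly(n,s,\log N)$. The total is $(nM/\eps)^{O(k^2s)}=n^{\poly(k/\eps)}$.
\end{proof}

\subsection{Proof of the Sampling Theorem}\label{sub:proof}

We use the parameters
\begin{equation}\label{eq:params}
\lambda=\frac1{\lceil 2k/\eps\rceil},\quad
\theta=\frac{\eps\lambda}{4K(2k)^p},\quad
g=\lceil\theta^{-1/p}\rceil,\quad
m=\frac1\lambda\Big\lceil\frac{8\lambda k\ln g}{\theta^2}\Big\rceil,\quad
s=m+k\lambda m.
\end{equation}
Both $m$ and $\lambda m$ are integers, and $s=O(k^{2p+3}\eps^{-2p-4}\log(2k/\eps))$.

\subsubsection{A Single Column}

Let $\pi$ be a probability distribution on $[n]$ with all $\pi_i>0$, and put $z_i=\pi_i^{-1/p}U^*_{i,:}$. The \emph{anchors} are the elements of the set $I$ that Lemma~\ref{lem:volume} gives for $z_1,\dots,z_n$. They depend only on $U^*$ and $\pi$.

Fix a column $a\in\R^n$ of $A$, put $b_i=\pi_i^{-1/p}a_i$, and define
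\[
f_i(x)=|z_ix-b_i|^p=\frac{|U^*_{i,:}\,x-a_i|^p}{\pi_i},\qquad
f(x)=\sum_{i=1}^n\pi_if_i(x)=\|U^*x-a\|_p^p.
\]
Let $S=(i_1,\dots,i_m)$ consist of $m$ independent samples from $\pi$. The sampled cost and the \emph{anchored cost} are
\[
f_S(x)=\frac1m\sum_{t=1}^mf_{i_t}(x),\qquad F_S(x)=f_S(x)+\lambda\sum_{l\in I}f_l(x).
\]

\begin{lem}\label{lem:column}
Fix $x^*\in\R^k$, and let $\hx$ be any function of $S$ that always satisfies $F_S(\hx)\le(1+\eps)F_S(x^*)$. Then
\[
\E f(\hx)\le(1+5\eps)\,\Phi,\qquad\text{where}\quad\Phi=\E F_S(x^*)=f(x^*)+\lambda\sum_{l\in I}f_l(x^*).
\]
\end{lem}

\begin{proof}
Let $T=(i'_1,\dots,i'_m)$ be an independent copy of $S$. Since $\hx$ depends only on $S$, we have $\E f(\hx)=\E f_T(\hx)$.

\emph{The box.} Define random numbers $\rho,H\ge0$ by
\[
\rho^p=\frac2\lambda\big(F_S(x^*)+F_T(x^*)\big),\qquad H=K(2k\rho)^p.
\]
Then $\E H=4K(2k)^p\Phi/\lambda=\eps\Phi/\theta$. Every anchor $l$ satisfies $\lambda f_l(\hx)\le F_S(\hx)\le\lambda\rho^p$, so $\hx$ lies in
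\[
Q=\{x\in\R^k:\ |z_lx-b_l|\le\rho\text{ for all }l\in I\}.
\]
Cut the range $[-\rho,\rho]$ of each $z_lx-b_l$ into $g$ intervals of equal length. This divides $Q$ into at most $g^k$ non-empty \emph{cells}. For every $i\in[n]$, the choice of anchors gives $|z_i(x-y)|\le\sum_{l\in I}|z_l(x-y)|$. This is at most $2k\rho$ for $x,y\in Q$, and at most $2k\rho/g$ for $x,y$ in one cell. By Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:vary}
f_i(x)\le(1+\eps)f_i(y)+
\begin{cases}
H&\text{if $x,y\in Q$,}\\
Hg^{-p}&\text{if $x,y$ lie in one cell.}
\end{cases}
\end{equation}

\emph{Truncation.} For $i\in[n]$ and a cell $P$, put
\[
\beta_i=\inf_Qf_i,\qquad h_i(P)=\min\Big\{\inf_Pf_i,\ \beta_i+H\Big\}\in[\beta_i,\beta_i+H].
\]
Then for every $x\in P$,
\begin{equation}\label{eq:sandwich}
h_i(P)\le f_i(x)\le(1+\eps)h_i(P)+Hg^{-p}.
\end{equation}
The left inequality is immediate. If $h_i(P)=\beta_i+H$, the right one follows from the first case of \eqref{eq:vary} by taking the infimum over $y\in Q$. Otherwise it follows from the second case by taking the infimum over $y\in P$.

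\emph{Symmetrization.} Write $h_S(P)$ and $h_T(P)$ for the averages of $h_i(P)$ over $S$ and over $T$, and let $\Delta=\max_P\,(h_T(P)-h_S(P))$. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$, and exchange $i_t$ with $i'_t$ whenever $\sigma_t=-1$. This preserves the distribution of $(S,T)$. It also leaves $\rho$ unchanged, and with it $H$, the cells, and all $\beta_i$ and $h_i(P)$. Therefore
\[
\E\Delta=\E_{S,T}\,\E_\sigma\max_P\frac1m\sum_{t=1}^m\sigma_t\big(h_{i'_t}(P)-h_{i_t}(P)\big).
\]
Replacing each $h_i(P)$ by $h_i(P)-\beta_i$ changes the sum by a term that does not depend on $P$ and has mean zero over $\sigma$. Afterwards the coefficient of each $\sigma_t$ lies in $[-H,H]$. Lemma~\ref{lem:signs}, applied for fixed $S$ and $T$, gives
\begin{equation}\label{eq:sym}
\E\Delta\le\sqrt{2\ln(g^k)/m}\cdot\E H\le\frac\theta2\,\E H=\frac{\eps\Phi}2.
\end{equation}

\emph{Conclusion.} Let $P$ be a cell containing $\hx$. By \eqref{eq:sandwich} we have $h_S(P)\le f_S(\hx)\le(1+\eps)F_S(x^*)$. Using \eqref{eq:sandwich} again, together with $g^{-p}\le\theta$,
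\[
f_T(\hx)\le(1+\eps)\big(h_S(P)+\Delta\big)+\theta H\le(1+\eps)^2F_S(x^*)+(1+\eps)\Delta+\theta H.
\]
Taking expectations gives $\E f(\hx)\le(1+\eps)^2\Phi+\eps\Phi+\eps\Phi\le(1+5\eps)\Phi$.
\end{proof}

\subsubsection{Summing over the Columns}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $c_i=\|A_{i,:}-U^*_{i,:}V^*\|_p^p$, so that $\sum_ic_i=C$. Put
\[
w_i=1+\lfloor nc_i/C\rfloor\in[n+1],\qquad W=\sum_{i=1}^nw_i\le2n,\qquad\pi_i=w_i/W.
\]
Since $w_i\ge nc_i/C$, every row satisfies $c_i/\pi_i\le2C$.

Draw $S$ from $\pi$ as above. Let the list $i_1,\dots,i_s$ consist of $S$ followed by $\lambda m$ copies of each anchor. Then $E_j$ equals $m/W$ times the anchored cost $F_S$ of the column $A_{:,j}$.

Among the points $x\in X$ with $E_j(x)\le(1+\eps)E_j(V^*_{:,j})$, let $\hx_j$ be one with the largest true cost $\|U^*x-A_{:,j}\|_p^p$. Apply Lemma~\ref{lem:column} to each column with $x^*=V^*_{:,j}$, and add the results:
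\[
\E\sum_{j=1}^d\|U^*\hx_j-A_{:,j}\|_p^p
\le(1+5\eps)\Big(C+\lambda\sum_{l\in I}\frac{c_l}{\pi_l}\Big)
\le(1+5\eps)(1+2k\lambda)\,C\le(1+11\eps)\,C.
\]
Fix an outcome $S$ for which the sum is at most its expectation. By the choice of the $\hx_j$, this sum bounds $\|A-U^*V\|_p^p$ for every $V$ in the statement of the theorem.
\end{proof}

\section{Finite Fields}\label{sec:field}

Over $\F_q$ we replace the rows of maximum volume by a basis of minimum weight. A similar choice appears in \cite{BKW17}.

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Read $|r|^p$ as the indicator $[r\ne0]$ and take $G=\F_q$, so that no rounding is needed. Now $f_i(x)=[U^*_{i,:}\,x\ne a_i]/\pi_i$. Keep $\lambda$ as in \eqref{eq:params}, and let $m$ be the least multiple of $1/\lambda$ that is at least $2k\ln q/(\eps\lambda)^2$. Let the anchors $I$ index rows of $U^*$ that form a basis of its row space, with $\sum_{l\in I}\pi_l$ as small as possible. The expansion of $U^*_{i,:}$ in this basis uses only anchors with $\pi_l\le\pi_i$, since otherwise exchanging $l$ for $i$ would reduce the sum. Pad $I$ to $k$ indices arbitrarily.

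We check that Lemma~\ref{lem:column} still holds. Put
\[
H=\frac2\lambda\big(F_S(x^*)+F_T(x^*)\big),\qquad Q=\{x\in\F_q^k:\ f_l(x)\le H\text{ for all }l\in I\}.
\]
As before, $\hx\in Q$. Each $f_i$ varies by at most $H$ on $Q$. This is clear if $1/\pi_i\le H$. Otherwise every anchor $l$ in the expansion of $U^*_{i,:}$ has $1/\pi_l>H$, which forces $U^*_{l,:}\,x=a_l$ throughout $Q$, and so $f_i$ is constant on $Q$. Take the at most $q^k$ points of $Q$ as the cells, and let $h_i=f_i$. The symmetrization step gives
\[
\E f(\hx)\le\E f_S(\hx)+\E\Delta\le(1+\eps)\Phi+\sqrt{2k\ln(q)/m}\cdot\frac{4\Phi}\lambda\le(1+5\eps)\Phi.
\]

Theorem~\ref{thm:sampling}, with $s=m+k\lambda m$, and the correctness of Algorithm~\ref{alg:ptas} now follow as before. No step uses $n\ge d$, so we may run the algorithm on $A^T$. Step 1 takes time $O(nd^2)$, and if it does not return then $d\ge2$. Step 2 tries $(d(d+1)q^k)^s$ lists, each in time $n\cdot\poly(d,s,q^k)$. The total is $n\cdot d^{\poly(k/\eps)}$.
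\end{proof}

\end{document}
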